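# Operator valued random matrices and the local semicircle law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selfadjoint $n\times n$ matrices whose entries are conditionally independent operator valued random variables of norm $O(n^{-1/2})$ in a tracial von Neumann algebra. We show that the operator valued semicircular law holds down to the scale $n^{-1+\varepsilon}$ at bulk points satisfying a nonresonance condition. No commutation relation between the entries is assumed. For the standard semicircular law the only excluded bulk point is the origin, and for a flat variance it is the median. In the scalar valued case we deduce the rate $n^{-1+\varepsilon}$ for the distribution function of every noncomposite selfadjoint polynomial in such matrices, on the limiting support and away from finitely many points. Fermionic entries show that the exponent is optimal and that the median must be excluded.

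## 1. Introduction

Wigner [25] proved that a large selfadjoint matrix with independent centered entries of variance $1/n$ has an almost semicircular spectral distribution. Voiculescu [23] discovered that independent matrices of this kind are asymptotically free. These phenomena persist for bosonic, fermionic and free entries [19, 20]. Liu [18] showed that very little is needed: if the entries are conditionally independent over an algebra $\mathcal B$, in the sense arising from Köstler's de Finetti theorem [17], then the matrices converge to free $\mathcal B$-valued semicircular elements.

For classical entries much more is true. By the local law of Erdős, Schlein, Yau and Yin [10, 11], the semicircular law remains valid on intervals of length $n^{-1+\varepsilon}$. Under stability assumptions, this extends to matrices with independent blocks of fixed size [3] and to polynomials in Wigner matrices [9]. For noncommuting entries, Banna and Cébron [5] and Banna and Mai [6] obtained rates of convergence under freeness or exchangeability. Their bounds for Cauchy transforms are of order $n^{-1/2}$ at a fixed spectral parameter and deteriorate near the real axis. We know of no earlier local law for conditionally independent entries. The difficulty is that conditional independence leaves the crossing moments undetermined, whereas the classical proofs rest on high moment estimates.

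The purpose of this paper is to prove the local version of Liu's theorem in the tracial setting. Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\tau$, let $\mathcal B$ be a von Neumann subalgebra, and let $\mathcal E:\mathcal A\to\mathcal B$ be the trace preserving conditional expectation. We also write $\tau$ for the normalized trace of $M_n(\mathcal A)$, and we put $F_a(\lambda)=\tau(1_{(-\infty,\lambda]}(a))$. Let $\mathcal D$ be the algebra of diagonal matrices over $\mathcal B$.

**Theorem 1.1.** Let $K\ge1$, $d\ge2$ and $0<\kappa\le1$. Let $X=D+H\in M_n(\mathcal A)$, where $H=(h_{ij})$ and

- H1) $D=D^*\in\mathcal D$, $\|D\|\le K$, $h_{ji}=h_{ij}^*$ and $\mathcal E[h_{ij}]=0$;
- H2) $\|h_{ij}\|^2\le K^2/d$ and $\sum_k\|h_{ik}\|^2\le K^2$ for all $i,j$;
- H3) the family $(h_{ij})_{i\le j}$ is conditionally independent over $\mathcal B$.

Let $S$ be a $\mathcal D$-valued semicircular element with variance $\eta(x)_i=\sum_k\mathcal E[h_{ik}x_kh_{ki}]$. Put $G(z)=(X-z)^{-1}$, and let $M(z)\in\mathcal D$ be the expectation of $(D+S-z)^{-1}$. Suppose that $\lambda\in\mathbb R$ satisfies

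- B) $\operatorname{Im}M(z)\ge\kappa$ and $\|M(z)\|,\|\partial_zM(z)\|\le\kappa^{-1}$ for $z=\lambda+iy$, $0<y\le2K$,

and one of the following two conditions:

- N1) $D-\lambda\ge\kappa$ or $D-\lambda\le-\kappa$;
- N2) $\lambda$ is $\kappa$-ergodic (Definition 2.2) and $|F_{D+S}(\lambda)-\frac12|\ge\kappa$.

Then for every $\varepsilon>0$ there is $C=C(K,\kappa,\varepsilon)$ such that, for $z=\lambda+iy$ with $1/d\le y\le2K$,
$$\frac1n\sum_i\tau\big(|G_{ii}(z)-M_i(z)|\big)\le\frac{Cd^\varepsilon}{\sqrt{dy}},\qquad |\tau(G(z))-\tau(M(z))|\le\frac{Cd^\varepsilon}{dy}.\tag{1.1}$$
Moreover,
$$|F_X(\lambda)-F_{D+S}(\lambda)|\le Cd^{-1+\varepsilon}.\tag{1.2}$$

We comment on the hypotheses. In Liu's model $d=n$, and smaller values of $d$ allow band matrices. Condition H3) covers classical, free, fermionic and mixed $q$-Gaussian independence. Condition B) says that $\lambda$ lies in the bulk. Conditions N1) and N2) are the nonresonance conditions, and they involve only $D$ and $\eta$. The constant $C$ does not depend on $n$, $\mathcal A$ or $\mathcal B$. Unlike [18], we assume a trace. Our estimates are in $L^1(\tau)$, and we do not treat the spectral edges.

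**Corollary 1.2.** Fix $\mathcal B$, an element $b=b^*\in\mathcal B$ and a map $\eta_0:\mathcal B\to\mathcal B$. Assume H1)–H3) with $d=n$, $D=b\otimes1$ and $\mathcal E[h_{ij}xh_{ji}]=\eta_0(x)/n$. Then (1.1) and (1.2) hold uniformly for $\lambda$ in a compact set $I$ in each of the following cases.

1. $b=0$, $\eta_0(1)=1$ and $I\subset(-2,2)\setminus\{0\}$.
2. $\eta_0$ is flat, that is, $\gamma\tau(x)\le\eta_0(x)\le\gamma^{-1}\tau(x)$ for some $\gamma>0$ and all $x\ge0$; the limiting density is positive on $I$; and $I$ contains no median of the limiting law.

Theorem 1.1 also gives a rate in asymptotic freeness. A noncommutative polynomial is *composite* if it equals $f(Q)$, where $f$ is a polynomial in one variable of degree at least $2$.

**Theorem 1.3.** Let $P\in\mathbb C\langle x_1,\dots,x_r\rangle$ be selfadjoint, nonconstant and not composite. Let $\mathbf S=(S_1,\dots,S_r)$ be a standard free semicircular family. There is a finite set $\mathcal F\subset\mathbb R$ with the following property.

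Let $\mathbf Y=(Y_1,\dots,Y_r)$ be selfadjoint elements of $M_n(\mathcal A)$. Suppose that their entries on and above the diagonal are conditionally independent over $\mathbb C$, and that each entry $a$ satisfies $\tau(a)=0$, $\tau(aa^*)=1/n$ and $\|a\|\le K/\sqrt n$. Then for every compact $I\subset\operatorname{sp}P(\mathbf S)\setminus\mathcal F$ and every $\varepsilon>0$,
$$\sup_{\lambda\in I}|F_{P(\mathbf Y)}(\lambda)-F_{P(\mathbf S)}(\lambda)|\le C(P,I,K,\varepsilon)\,n^{-1+\varepsilon}.$$

The exception at the median has no counterpart for classical Wigner matrices. For fermionic entries, the local law at $0$ fails already on the scale $n^{-1/2}$. This follows from Shlyakhtenko's recent computation of their spectrum [22].

Our proof uses independence only through first and second moments. We measure the error in the hyperbolic geometry of the operator upper half plane. Inversion is an isometry of this geometry, and averaging over a row decreases the error by convexity. The Schur complement formula therefore forces near equality in Jensen's inequality. Near equality produces an operator that almost intertwines $MH$ with $HM^*$, and nonresonance makes this operator small.

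The convex function we use comes from the work of Froese, Halasan, Hasler and Spitzer on Schrödinger operators on trees [12, 13]. The defect in Jensen's inequality was exploited in that setting by Aizenman, Sims and Warzel [1]. We also borrow the comparison of different scales from classical local laws [8], and operator scaling from Gurvits [14].

The paper is organized as follows. Section 2 contains definitions and the second moment estimates. In Section 3 we develop some geometric results. In Section 4 we prove Theorem 1.1 and Corollary 1.2. Section 5 treats polynomials, and Section 6 treats fermionic entries.

## 2. Preliminaries

We write $\|a\|_p=\tau(|a|^p)^{1/p}$, and $\operatorname{rk}(a)$ for the trace of the support of $|a|$. The rank is subadditive, and $\operatorname{rk}(bab')\le\operatorname{rk}(a)=\operatorname{rk}(a^*)$. For selfadjoint $a,b$, the inequality $a\le t+b$ implies $\tau(1_{(t,\infty)}(a))\le\operatorname{rk}(b)$. We also use Sylvester's law of inertia: $F_{c^*ac}(0)=F_a(0)$ for invertible $c$. Unless stated otherwise, $C$ denotes positive constants depending only on $K$ and $\kappa$.

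**Definition 2.1.** A family of random variables is *conditionally independent* over $\mathcal B$ if $\mathcal E[a_1a_2a_3]=\mathcal E[a_1\mathcal E[a_2]a_3]$ whenever $a_1,a_3$ lie in the $*$-algebra generated by $\mathcal B$ and a subfamily, and $a_2$ lies in the $*$-algebra generated by $\mathcal B$ and a disjoint subfamily.

We use only the following consequence of H3). If $a\in W^*(\mathcal B,h_{ij})$, and $a'$ lies in the von Neumann algebra generated by $\mathcal B$ and the entries other than $h_{ij},h_{ji}$, then
$$\tau(aa')=\tau(\mathcal E[a]a').\tag{2.1}$$

Let $\mathcal N$ be the algebra of diagonal matrices over $\mathcal A$. We let $\mathcal E$ act entrywise, and define
$$\Phi(a)=\operatorname{diag}(HaH),\qquad a\in\mathcal N.$$
Then $\tau(a\Phi(b))=\tau(\Phi(a)b)$, and $\eta=\mathcal E\circ\Phi$ on $\mathcal D$. Thus $\eta$ is symmetric, so $S$ can be realized in a tracial von Neumann algebra [21]. The function $M$ is the unique solution with positive imaginary part of
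$$-M^{-1}=z-D+\eta(M);\tag{2.2}$$
see [16, 21]. By H2), for $a\in\mathcal N$, $e\in M_n(\mathcal A)$ and $p=1,2,\infty$,
$$\|\Phi(a)\|_p\le K^2\|a\|_p,\qquad\|Ha\|_2\le K\|a\|_2,\qquad\|\operatorname{diag}(He)\|_2\le K\|e\|_2.\tag{2.3}$$
The same bounds hold with $H$ on the right. For $x\in\mathcal D$, the summands $h_{ik}x_kh_{ki}-\mathcal E[h_{ik}x_kh_{ki}]$ are orthogonal in $k$ by (2.1). Hence
$$\|\Phi(x)-\eta(x)\|_2\le K^2d^{-1/2}\|x\|.\tag{2.4}$$

### 2.1. Ergodicity

**Definition 2.2.** Put $A=D-\lambda$ and $\Psi_0(x)=AxA+\eta(x)$. We call $\lambda$ *$\kappa$-ergodic* if there is $c\in\mathcal D$, with $\kappa\le c\le\kappa^{-1}$, such that $\Psi(x)=c\Psi_0(cxc)c$ is unital and
$$\kappa\|x-\tau(x)\|_1\le\|x-\Psi(x)\|_1\qquad\text{for all }x=x^*\in\mathcal D.\tag{2.5}$$

**Lemma 2.3.** If $\eta(x)\ge\gamma\tau(x)$ for all $x\ge0$, then every $\lambda\in[-3K,3K]$ is $\kappa$-ergodic with $\kappa=\kappa(K,\gamma)$.

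*Proof.* We have $\|\Psi_0\|\le K_1:=17K^2$. Put $R=K_1/\gamma$ and $\Theta(x)=\Psi_0(x)^{-1}/\tau(\Psi_0(x)^{-1})$. If $x\ge0$ and $\tau(x)=1$, then $\Psi_0(x)\ge\gamma$ and $\tau(\Psi_0(x)^{-1})\ge1/K_1$. So $\Theta$ preserves the set $\{x:\tau(x)=1,\ R^{-2}\le x\le R\}$.

If $\alpha x\le x'\le\alpha'x$ for two elements of this set, the hypothesis gives
$$\big(\alpha+R^{-2}(1-\alpha)\big)\Psi_0(x)\le\Psi_0(x')\le\big(\alpha'-R^{-2}(\alpha'-1)\big)\Psi_0(x).$$
Thus $\Theta$ reduces $\alpha'/\alpha-1$ by the factor $1-R^{-2}$, and $\Theta^j(1)$ converges in norm to a fixed point. A scalar multiple $c^2$ of this fixed point satisfies $\Psi_0(c^2)=c^{-2}$, with $c$ and $c^{-1}$ bounded in terms of $K,\gamma$.

The resulting $\Psi$ is unital and trace preserving, and $\Psi-\gamma'\tau$ is a positive map for some $\gamma'(K,\gamma)>0$. Therefore $\|\Psi(x)\|_1\le(1-\gamma')\|x\|_1$ for selfadjoint $x$ of trace zero. ∎

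### 2.2. The Schur complement formula

**Notation 2.4.** For $z=\lambda+iy$ with $y>0$, put
$$g=\operatorname{diag}G,\quad\sigma=-g^{-1},\quad\sigma_0=-M^{-1},\quad v=g-M,\quad w=\sigma-\sigma_0.$$
Let $V,W,V_0,W_0$ be the imaginary parts of $g,\sigma,M,\sigma_0$ respectively. They are positive and invertible. Note that
$$v=gwM=MwM+vwM=MwM+vg^{-1}v.\tag{2.6}$$

**Lemma 2.5.** For $y\ge1/d$ we have $\sigma=z-D+\Phi(g)+Z_1+Z_2$, where
$$\|Z_1\|\le\frac Cy,\qquad\|Z_1\|_1\le\frac C{dy},\qquad\|Z_2\|_2^2\le\frac Cd+\frac{C(1+\tau(V))}{dy}.$$
Moreover, $\|\mathcal E[w]-\eta(\mathcal E[v])\|_1\le C/(dy)$.

*Proof.* Let $G^{(i)}$ be the resolvent of $X$ with the $i$-th row and column removed, extended by zero. Then
$$\sigma_i=z-D_i-h_{ii}+\sum_{k,l}h_{ik}G^{(i)}_{kl}h_{li}.\tag{2.7}$$
Accordingly, put
$$(Z_1)_i=\sum_kh_{ik}(G^{(i)}_{kk}-G_{kk})h_{ki},\qquad(Z_2)_i=-h_{ii}+\sum_{k\ne l}h_{ik}G^{(i)}_{kl}h_{li}.$$
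The matrix $G-G^{(i)}=(G_{ki}G_{ii}^{-1}G_{il})_{k,l}$ has rank at most $1/n$ and norm at most $2/y$. Hence
$$\sum_k\|G_{kk}-G^{(i)}_{kk}\|_1\le2/y,\tag{2.8}$$
and the bounds on $Z_1$ follow.

By (2.1), the summands of $(Z_2)_i$ with indices $(k,l)$ and $(k',l')$ are orthogonal unless $\{k,l\}=\{k',l'\}$. Also $\sum_l\|G^{(i)}_{kl}\|_2^2=\tau(\operatorname{Im}G^{(i)}_{kk})/y$. Therefore
$$\|(Z_2)_i\|_2^2\le\frac Cd+\frac C{dy}\sum_k\|h_{ik}\|^2\tau(\operatorname{Im}G^{(i)}_{kk}).$$
Using (2.8) and averaging over $i$ gives the bound on $Z_2$.

Finally, (2.1) gives $\mathcal E[\sigma_i]=z-D_i+\sum_k\mathcal E\big[h_{ik}\mathcal E[G^{(i)}_{kk}]h_{ki}\big]$. The last assertion follows from (2.2) and (2.8). ∎

In particular,
$$w=\Phi(v)+\zeta,\qquad\zeta=Z_1+Z_2+\Phi(M)-\eta(M).\tag{2.9}$$

**Lemma 2.6.** Assume only H1)–H3). If $y\ge2K$, then $\|v\|_2\le Cd^{-1/2}y^{-2}$ and $|\tau(v)|\le Cd^{-1}y^{-3}$.

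*Proof.* Here $\|\zeta\|_2\le Cd^{-1/2}$ and $\|g\|,\|M\|\le1/y$. By (2.6) and (2.9), $\|v\|_2\le\frac14\|v\|_2+y^{-2}\|\zeta\|_2$. This gives the first bound, and also $\|w\|_2\le Cd^{-1/2}$. Taking expectations in (2.6), we obtain
$$\|\mathcal E[v]\|_1\le\tfrac14\|\mathcal E[v]\|_1+Cd^{-1}y^{-3}+y^{-1}\|v\|_2\|w\|_2,$$
which gives the second. ∎

## 3. Some geometric results

Let $\mathbb H$ be the set of elements of $\mathcal N$ whose imaginary part is positive and invertible.

**Definition 3.1.** For $a,c\in\mathbb H$, write $a_2=\operatorname{Im}a$ and $c_2=\operatorname{Im}c$, and put
$$p(a,c)=(a-c^*)^{-1}(a-c),\qquad u(a,c)=c_2^{1/2}p(a,c)c_2^{-1/2},$$
$$\xi(a,c)=a_2^{-1}(a-c),\qquad\tilde\xi(a,c)=a_2^{-1}(a-c)^*,\qquad\delta(a,c)=(a-c)^*a_2^{-1}(a-c).$$

**Lemma 3.2.** With the arguments $(a,c)$ omitted, the following hold.

1. The map $a\mapsto u$ is a bijection from $\mathbb H$ onto the open unit ball, and $u(-a^*,-c^*)=u^*$. Moreover,
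$$a-c=2ic_2^{1/2}u(1-u)^{-1}c_2^{1/2},\qquad1-uu^*=4c_2^{1/2}(a-c^*)^{-1}a_2(a^*-c)^{-1}c_2^{1/2}.$$
2. We have
$$\xi=2ic_2^{-1/2}(u-u^*u)(1-u^*u)^{-1}c_2^{1/2},\qquad\delta=4c_2^{1/2}u^*u(1-u^*u)^{-1}c_2^{1/2}.$$
3. We have $\tilde\xi+2i=a_2^{-1}(a-c^*)$, $(\tilde\xi+2i)p=\xi$ and $a_2\le\delta+2c_2$.
4. If $a'=-a^{-1}$ and $c'=-c^{-1}$, then $p(a',c')=c^*pc^{-1}$ and $\delta(a',c')=(c^*)^{-1}\delta c^{-1}$. Also $u(a',c')=U_1uU_2$ with unitaries $U_1,U_2$.
5. Let $\pi$ be a spectral projection of $u^*u$. Define $a_\pi$ by $u(a_\pi,c)=u\pi$, and put $\xi_\pi=\xi(a_\pi,c)$. Then $\xi_\pi^*(a-c)=\xi_\pi^*a_2\xi_\pi=\delta(a_\pi,c)$.

*Proof.* Put $t=c_2^{1/2}(a-c^*)^{-1}c_2^{1/2}$. Then
$$u=1-2it,\qquad\operatorname{Im}(t^{-1})=1+c_2^{-1/2}a_2c_2^{-1/2},\qquad1-uu^*=4t(\operatorname{Im}(t^{-1})-1)t^*.$$
This proves (1). It also gives
$$a_2^{-1}=4c_2^{-1/2}t^*(1-uu^*)^{-1}tc_2^{-1/2},\qquad a-c=c_2^{1/2}t^{-1}uc_2^{1/2}.$$
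Multiplying these expressions yields (2).

The identities in (3) are immediate. The inequality follows from
$$\delta=(\operatorname{Re}a-c)^*a_2^{-1}(\operatorname{Re}a-c)+a_2-2c_2.$$

For (4), use $a'-c'=a^{-1}(a-c)c^{-1}$ and $a'-c'^*=a^{-1}(a-c^*)(c^*)^{-1}$, together with
$$\operatorname{Im}c'=c^{-1}c_2(c^*)^{-1}=(c^*)^{-1}c_2c^{-1}$$
and the same identity for $a'$. The unitaries are $U_1=(\operatorname{Im}c')^{1/2}c^*c_2^{-1/2}$ and $U_2=c_2^{1/2}c^{-1}(\operatorname{Im}c')^{-1/2}$.

Finally, (2) shows that $\xi_\pi=\xi c_2^{-1/2}\pi c_2^{1/2}$. Since $\xi^*(a-c)=\xi^*a_2\xi=\delta$, we obtain (5). ∎

From here to the end of Section 4 we assume B), and $z=\lambda+iy$ with $0<y\le2K$ unless stated otherwise. Then $\lambda\in\operatorname{sp}(D+S)\subset[-3K,3K]$. By (2.2), the elements $M,V_0,W_0$ and their inverses have norm at most $C$.

**Notation 3.3.** We now reserve $u,p,\delta$ for their values at $(g,M)$, and put
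$$\Delta=u^*u(1-u^*u)^{-1},\qquad\beta=\beta(y)=\tau(u^*u).$$
Thus $\delta=4V_0^{1/2}\Delta V_0^{1/2}$. We set $\beta(y)=0$ for $y>2K$.

The next lemma says that a large error on one scale is already visible on a coarser scale.

**Lemma 3.4.** There is $C_1=C_1(K,\kappa)\ge1$ such that, for all $y'\ge y$,
$$\tau\big(1_{(C_1y'/y,\infty)}(\Delta)\big)\le C_1\beta(y').$$

*Proof.* First let $y'\le2K$, and use primes for quantities at $z'=\lambda+iy'$. We have
$$g-g'=(z-z')\operatorname{diag}(GG'),\qquad V=y\operatorname{diag}(GG^*),\qquad V'=y'\operatorname{diag}(G'^*G').$$
By Cauchy–Schwarz, $\|V^{-1/2}(g-g')V'^{-1/2}\|\le\sqrt{y'/y}$. The spectral theorem gives $V\ge(y/y')V'$. Writing $g-M=(g-g')+(g'-M)$, we obtain
$$\delta\le\frac{2y'}y\big(V'+\delta(g',M)\big).\tag{3.1}$$

Define $g''$ by $u(g'',M(z'))=u'1_{[0,1/4]}(u'^*u')$. By Lemma 3.2(1), both $g''$ and $(\operatorname{Im}g'')^{-1}$ have norm at most $C$, and $\operatorname{rk}(g'-g'')\le4\beta(y')$. Replacing $g'$ by $g''$ therefore changes the bracket in (3.1) by an element of rank at most $C\beta(y')$, and makes its norm at most $C$. Conjugating (3.1) by $V_0^{-1/2}$ proves the assertion.

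If $y'=2K$, then (2.7) gives $\|\sigma'\|\le C$ and $\operatorname{Im}\sigma'\ge2K$. So $g'$ and $V'^{-1}$ are themselves bounded by $C$. Now (3.1) gives $\|\Delta\|\le C/y$, which covers all $y'>2K$. ∎

## 4. Proof of the main theorem

Let $1/d\le y\le2K$ and $\Lambda\ge1$, and put
$$T=\tau\big(\Delta1_{(\Lambda,\infty)}(\Delta)\big),\qquad R=T+\Lambda^2\left(\frac1{dy}+\sqrt{\frac{\beta(1+\tau(\Delta))}{dy}}\right).$$
Since $\Delta=(1+\Delta)u^*u$, we have
$$\Delta1_{[0,\Lambda]}(\Delta)\le2\Lambda u^*u,\qquad\tau(\Delta)\le2\Lambda\beta+T.\tag{4.1}$$
It is essential that $T$ appears in $R$ without a power of $\Lambda$.

**Lemma 4.1.** We have $\|pH-HM^*pM^{-1}\|_2^2+y\beta\le CR$.

*Proof.* Put $u_\sigma=u(\sigma,\sigma_0)$. By Lemma 3.2(4), $u_\sigma^*u_\sigma$ is unitarily equivalent to $u^*u$. Let $\pi$ be its spectral projection for $[0,\Lambda/(1+\Lambda)]$. Define $\sigma_\pi$ by $u(\sigma_\pi,\sigma_0)=u_\sigma\pi$, and let $\xi_\pi,\tilde\xi_\pi,p_\pi,\delta_\pi$ be the values at $(\sigma_\pi,\sigma_0)$. By Lemma 3.2(2),
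$$\|\xi_\pi\|\le C\Lambda,\qquad\|\xi_\pi\|_2\le C\Lambda\sqrt\beta.\tag{4.2}$$
By Lemma 3.2(2) and (4),
$$\tau(V_0\delta_\pi)\ge\tau(V_0\delta(\sigma,\sigma_0))-CT=\tau(W_0\delta)-CT.\tag{4.3}$$

Consider the matrices
$$e_1=V^{1/2}\big(\xi(g,M)H-H\xi_\pi\big),\qquad e_2=V^{1/2}\big(\tilde\xi(g,M)H-H\tilde\xi_\pi\big).$$
Expanding the square gives
$$\|e_1V_0^{1/2}\|_2^2=\tau(\Phi(V_0)\delta)-2\operatorname{Re}\tau(V_0\xi_\pi^*\Phi(v))+\tau(V_0\xi_\pi^*\Phi(V)\xi_\pi).$$
Put $Z=Z_1+Z_2$ and substitute
$$\Phi(V_0)=W_0-y+(\Phi-\eta)(V_0),\qquad\Phi(v)=w-\zeta,\qquad\Phi(V)=W-y-\operatorname{Im}Z.$$
By Lemma 3.2(5), $\xi_\pi^*w=\xi_\pi^*W\xi_\pi=\delta_\pi$. Using (4.3), we get
$$\|e_1V_0^{1/2}\|_2^2+y\tau(\delta)\le CT+|\tau((\Phi-\eta)(V_0)\delta)|+2|\tau(V_0\xi_\pi^*\zeta)|+|\tau(V_0\xi_\pi^*(\operatorname{Im}Z)\xi_\pi)|.$$

In the second term on the right, split $\Delta$ at $\Lambda$. By (2.3), (2.4) and (4.1), this term is at most $CT+C\Lambda\sqrt{\beta/d}$. By (4.2), the last two terms are at most
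$$C\Lambda^2\big(\|Z_1\|_1+\sqrt\beta\,(\|Z_2\|_2+d^{-1/2})\big).$$
Lemma 3.2(3) gives $\tau(V)\le C(1+\tau(\Delta))$. So Lemma 2.5 yields
$$\|e_1\|_2^2+y\beta\le CR.$$

Apply this to $-X$ at the point $-\bar z$. Each of $g,M,\sigma,\sigma_0,\sigma_\pi$ is replaced by minus its adjoint, and $u$ is replaced by $u^*$. The number $R$ does not change, so $\|e_2\|_2^2\le CR$ as well.

Lemma 3.2(3), applied to $(g,M)$ and to $(\sigma_\pi,\sigma_0)$, gives the identity
$$pH-Hp_\pi=(g-M^*)^{-1}V^{1/2}(e_1-e_2p_\pi).$$
Both $(g-M^*)^{-1}V^{1/2}$ and $p_\pi$ have norm at most $C$, by Lemma 3.2(1). Finally, $p(\sigma,\sigma_0)=M^*pM^{-1}$, and
$$\|H(p(\sigma,\sigma_0)-p_\pi)\|_2^2\le C\tau(1-\pi)\le CT.\qquad∎$$

**Lemma 4.2.** Assume N1) or N2). Let $k\in\mathcal N$ with $\|k\|\le1$, and put $e=kMH-HM^*k$. Then
$$\|k\|_2\le C\omega,\qquad\text{where }\omega=\|e\|_2+d^{-1/2}+y\|k\|_2.$$

*Proof.* Replacing $k$ by $k^*$ replaces $e$ by $-e^*$, so we may assume $k=k^*\ne0$. Put $a=kM$ and $A=D-\lambda$. Then
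$$e=aH-Ha^*,\qquad M^*a=a^*M,\qquad aM^{-1}=(M^*)^{-1}a^*.$$
It follows that
$$\operatorname{diag}(eMH+HM^*e)=a\Phi(M)-\Phi(M^*)a^*.$$
Since $\eta(M)=A-iy-M^{-1}$, the bounds (2.3) and (2.4) give
$$\|aA-Aa^*\|_2\le C\omega.\tag{4.4}$$

*Case 1: N1) holds.* From $M^*a=a^*M$ we get
$$2i\,\tau(a^*V_0aA)=\tau\big(M(aA-Aa^*)a^*\big).$$
The left side has modulus at least $2\kappa^2\|a\|_2^2$, and the right side has modulus at most $C\omega\|a\|_2$. This proves the lemma in this case.

*Case 2: N2) holds.* Write $\omega=\theta^2\|k\|_2$ with $\theta>0$. We may assume $\theta\le1$, and we must bound $\theta$ from below. Take $c,\Psi$ from Definition 2.2 and put
$$\hat H=cHc,\qquad\hat A=cAc,\qquad\hat a=cac^{-1},\qquad\Gamma=\operatorname{Im}\hat a.$$
Below, $B$ ranges over the two matrices $\hat H,\hat A$. By (2.4),
$$\Big\|\sum_B\operatorname{diag}(BxB)-\Psi(x)\Big\|_2\le Cd^{-1/2}\|x\|,\qquad x\in\mathcal D.\tag{4.5}$$

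We first show that $\Gamma$ almost anticommutes with $B$. By (4.4) and the definition of $\omega$, we have $\|\hat aB-B\hat a^*\|_2\le C\omega$. Expanding the squares gives
$$\sum_B\big(\|\hat a^*B-B\hat a\|_2^2-\|\hat aB-B\hat a^*\|_2^2\big)=2\tau\Big((\hat a\hat a^*-\hat a^*\hat a)\Big(\sum_B\operatorname{diag}(B^2)-1\Big)\Big).$$
By (4.5), the right side is at most $Cd^{-1/2}\|k\|_2\le C\theta^2\|k\|_2^2$. Also
$$\tau(ckc\,\Gamma)=\tau\big((ckc)^2c^{-1}V_0c^{-1}\big)\ge\|k\|_2^2/C,$$
so $\|k\|_2\le C\|\Gamma\|_2$. Since $2i(\Gamma B+B\Gamma)=(\hat aB-B\hat a^*)-(\hat a^*B-B\hat a)$, we conclude that
$$\|\Gamma B+B\Gamma\|_2+d^{-1/2}\le C\theta\|\Gamma\|_2,\qquad\|\Gamma\|\le C.\tag{4.6}$$

Next put $\rho=\mathcal E[\Gamma^2]/\tau(\Gamma^2)$. For $x\in\mathcal D$ with $\|x\|\le1$, (4.5) gives
$$\Big|\tau(\Gamma^2(\Psi(x)-x))-\sum_B\tau(xB[\Gamma^2,B])\Big|\le Cd^{-1/2}\|\Gamma\|_2.$$
We have $[\Gamma^2,B]=[\Gamma,\Gamma B+B\Gamma]$. So (2.3) and (4.6) imply $|\tau(\rho(\Psi(x)-x))|\le C\theta$. As $\Psi$ is symmetric, $\|\Psi(\rho)-\rho\|_1\le C\theta$. By (2.5),
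$$\|\rho-1\|_1\le C\theta.\tag{4.7}$$

The matrix $\hat X=\hat A+\hat H$ satisfies H1)–H3) with a constant $\hat K\le C$. For $t\ge2\hat K$, put $G_t=(\hat X-it)^{-1}$. Then
$$\Gamma G_t+G_t^*\Gamma=G_t^*(\hat X\Gamma+\Gamma\hat X)G_t.$$
Multiplying by $\Gamma$ and taking traces gives $|\operatorname{Re}\tau(\Gamma^2G_t)|\le C\theta\tau(\Gamma^2)$. By Lemma 2.6, $\operatorname{diag}G_t$ is within $Cd^{-1/2}$ in $L^2$ of the expectation of $(c(A+S)c-it)^{-1}$. Let $\nu$ be the distribution of $c(A+S)c$. Using (4.6) and (4.7), we find
$$\left|\int\frac s{s^2+t^2}\,\nu(\mathrm ds)\right|\le C\theta\qquad\text{for all }t\ge2\hat K.\tag{4.8}$$

The measure $\nu$ is supported in $[-C,C]$. By Sylvester's law and N2), $|\nu((-\infty,0])-\frac12|\ge\kappa$. Comparing singular values and using $\|M\|\le\kappa^{-1}$, we also have
$$\nu([-s,s])\le\tau\big(1_{[-s/\kappa^2,\,s/\kappa^2]}(A+S)\big)\le Cs.$$
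Suppose that $\theta$ could be arbitrarily small for fixed $K,\kappa$. Take a weak limit of the corresponding measures $\nu$. It has no atom at $0$, and its mass on $(-\infty,0]$ differs from $\frac12$. But (4.8) shows that all its odd moments vanish, so it is symmetric. This is a contradiction. ∎

We can now prove Theorem 1.1.

*Proof of Theorem 1.1.* Apply Lemma 4.2 to a fixed multiple of $pM^{-1}$, and then apply Lemma 4.1. This gives $\beta\le CR$. By (4.1) and $\beta\le1$, we have $\beta(1+\tau(\Delta))\le3\Lambda\beta+T$. The arithmetic-geometric mean inequality therefore yields
$$\beta\le CT+\frac{C\Lambda^5}{dy}.\tag{4.9}$$

Put $\phi(y)=\sup_{y'\ge y}dy'\beta(y')$, which vanishes for $y>2K$. Take $L=d^{\varepsilon/10}$ and $\Lambda=C_1L$. By Lemma 3.4, for $t\ge\Lambda$,
$$\tau(1_{(t,\infty)}(\Delta))\le\frac{C_1^2\phi(Ly)}{dy\,t},$$
and the left side vanishes for $t>2KC_1/y$. Integrating in $t$ gives
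$$T\le\frac{C\log d}{dy}\,\phi(Ly).$$
Together with (4.9) and the monotonicity of $\phi$, this shows that
$$\phi(y)\le CL^5+C(\log d)\,\phi(Ly),\qquad y\ge1/d.$$
From now on constants may depend on $\varepsilon$. After $j=j(K,\varepsilon)$ iterations the argument of $\phi$ exceeds $2K$. Hence $\phi(1/d)\le CL^5(\log d)^j$, and (4.1) gives
$$\tau(\Delta)\le\frac{Cd^\varepsilon}{dy}.\tag{4.10}$$

The first estimate in (1.1) follows, because
$$\|v\|_1^2\le\tau(V)\tau(\delta)\le C(1+\tau(\Delta))\tau(\Delta).$$

For the second, note that $V^{-1/2}gV^{-1/2}$ has imaginary part $1$, so its inverse is a contraction. By Lemma 3.2(1) and (2),
$$\|vg^{-1}v\|_1\le\|vV^{-1/2}\|_2\|V^{-1/2}v\|_2\le C\tau(\Delta).$$
Then (2.6), Lemma 2.5 and (4.10) give
$$\|\mathcal E[v]-M\eta(\mathcal E[v])M\|_1\le\frac{Cd^\varepsilon}{dy}.$$
Put $q=1+\eta(\partial_zM)$, which has norm at most $C$. Differentiating (2.2) gives $MqM=\partial_zM$. By the symmetry of $\eta$,
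$$\tau\big(q(x-M\eta(x)M)\big)=\tau(x),\qquad x\in\mathcal D.$$
Taking $x=\mathcal E[v]$ proves the second estimate in (1.1).

For (1.2), let $f_y(s)=\frac1\pi\operatorname{arccot}\frac{s-\lambda}y\in(0,1)$. Then $\partial_yf_y(s)=\frac1\pi\operatorname{Re}(s-\lambda-iy)^{-1}$, and $f_y\to\frac12$ as $y\to\infty$. By (1.1) and Lemma 2.6,
$$|\tau(f_{1/d}(X))-\tau(f_{1/d}(D+S))|\le\int_{1/d}^\infty|\tau(v(\lambda+it))|\,\mathrm dt\le Cd^{-1+\varepsilon}\log d.$$
Moreover,
$$|f_{1/d}(s)-1_{(-\infty,\lambda]}(s)|\le\min\big(1,(d|s-\lambda|)^{-1}\big).$$
By B) and (1.1), the distributions of $X$ and $D+S$ both give mass at most $Cd^\varepsilon t$ to $[\lambda-t,\lambda+t]$ when $t\ge1/d$. So removing the smoothing costs at most $Cd^{-1+\varepsilon}\log d$. Since $\varepsilon$ is arbitrary, (1.2) follows. ∎

*Proof of Corollary 1.2.* In case (1), $M$ is the Stieltjes transform of the standard semicircular law. So B) and N1) hold uniformly on $I$.

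In case (2), $M=M_0\otimes1$, where $M_0$ solves (2.2) in $\mathcal B$ and does not depend on $n$. For a flat variance the limiting law has a continuous density [2, Proposition 2.3]. Hence $\tau(V_0)$ is bounded below for $\lambda$ near $I$ and $0<y\le2K$. Flatness bounds $W_0=y+\eta(V_0)$ from below, so $M$ is bounded. Then $M^{-1}$ is bounded by (2.2), and $V_0=M^*W_0M$ is bounded below.

A locally bounded solution with flat variance extends analytically to the points of positive density [2, Proposition 2.4]. Thus B) holds uniformly on $I$. Condition N2) follows from Lemma 2.3 and the continuity of $F_{D+S}$. ∎

## 5. The rate of asymptotic freeness for polynomials

In this section we prove Theorem 1.3. We use three known facts.

- *Linearization* [4, 7]. One can write $P=-\ell^*Q^{-1}\ell$, where the column $\ell$ and the matrix $Q=\begin{pmatrix}0&Q_0^*\\Q_0&0\end{pmatrix}$ have entries of degree at most one, and $Q_0$ is invertible over $\mathbb C\langle x\rangle$.
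- *Volčič's free Bertini theorem* [24]. If $P$ is nonconstant and not composite, then $P-\lambda$ is irreducible for all but finitely many $\lambda$.
- *Atoms* (Cohn; see [15, Section 4]). Consider square matrices over $\mathbb C\langle x\rangle$ with invertible constant term. Such a matrix is an atom if it is neither invertible nor a product of two noninvertible matrices. This property is unchanged by adding or removing an identity summand, and by multiplying by invertible matrices.

The finite set $\mathcal F$ contains $P(0)$ and the exceptional values in Volčič's theorem. We enlarge it finitely many times below. Throughout, $\lambda\in\operatorname{sp}P(\mathbf S)\setminus\mathcal F$.

**Definition 5.1.** A pencil $L=A+\sum_sb_sx_s$ with selfadjoint coefficients in $M_m(\mathbb C)$ is *adapted* to $\lambda$ if

- L1) $L\oplus J=U^*((P-\lambda)\oplus J')U$, where $J,J'$ are constant invertible selfadjoint matrices and $U$ is invertible over $\mathbb C\langle x\rangle$;
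- L2) the function $M_L(c)=(\mathrm{id}\otimes\tau)(L(\mathbf S)-c)^{-1}$, defined for matrices $c$ with $\operatorname{Im}c>0$, extends holomorphically to a neighborhood of $0$, and $\operatorname{Im}M_L(0)\ne0$.

Put $\eta_L(x)=\sum_sb_sxb_s$. For an adapted pencil, $A$ is invertible by L1). By (2.2), the matrix $M=M_L(0)$ satisfies
$$A=M^{-1}+\eta_L(M),\qquad\operatorname{Im}M=M^*\eta_L(\operatorname{Im}M)M.\tag{5.1}$$

**Lemma 5.2.** There are adapted pencils, with coefficients rational in $\lambda$, such that $\bigcap_s\ker b_s=0$.

*Proof.* Start with $L_\lambda=\begin{pmatrix}-\lambda&\ell^*\\\ell&Q\end{pmatrix}$. The Schur complement formula gives L1).

For $\operatorname{Im}z>0$ the operator $L_z(\mathbf S)$ is invertible. So $M_{L_0}(c)$ is holomorphic near $c=ze_{11}$, where it solves $M^{-1}+\eta_{L_0}(M)=L_0(0)-c$. Differentiating in $c$ shows that the map $M\mapsto M^{-1}+\eta_{L_0}(M)$ has nonzero Jacobian there.

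Hence the entries of $M_{L_0}(ze_{11})$ are algebraic functions of $z$. Outside a finite set they extend across the real axis, with nonzero determinant and Jacobian. The inverse function theorem then gives the extension required in L2). The imaginary part of the $(1,1)$ entry is $\pi$ times the density of $P(\mathbf S)$. This density is piecewise algebraic, so it has only finitely many zeros in the support. Thus $L_\lambda$ is adapted.

Now let $L$ be an adapted pencil whose coefficients $b_s$ have a common null vector. Constant congruences preserve adaptedness, so we may take this vector to be $e_1$. The first row of $L$ is then constant and nonzero.

If $A_{11}\ne0$, a constant congruence turns $L$ into $A_{11}\oplus L'$, and $L'$ is adapted.

If $A_{11}=0$, we may assume that the first row is $e_2^*$. Let $L'$ be obtained by deleting the first two rows and columns. Then
$$L=U^*\left(\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus L'\right)U,$$
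where $U$ is unipotent and differs from the identity only in its first row. So $L'$ satisfies L1). The same identity shows that deleting the first row and column of $M_L(0\oplus c')$ leaves $0\oplus M_{L'}(c')$. This extends $M_{L'}$ to a neighborhood of $0$. If $\operatorname{Im}M_{L'}(0)$ were zero, then $\eta_L(\operatorname{Im}M_L(0))=0$, contradicting (5.1) and L2). Hence $L'$ is adapted.

Each step reduces the size. All steps can be performed over the field $\mathbb C(\lambda)$, with $\lambda$ treated as real, and they specialize outside a finite set. ∎

Fix pencils $L$ as in Lemma 5.2.

**Lemma 5.3.** There are no subspaces $\mathcal U,\mathcal U'\subset\mathbb C^m$ with $0<\dim\mathcal U=\dim\mathcal U'<m$ such that $A$ and all $b_s$ map $\mathcal U$ into $\mathcal U'$.

*Proof.* Otherwise $\mathcal U$ is invariant under all $A^{-1}b_s$. In a suitable basis,
$$A^{-1}L=\begin{pmatrix}L_1&*\\0&L_2\end{pmatrix}=\begin{pmatrix}1&*\\0&L_2\end{pmatrix}\begin{pmatrix}L_1&0\\0&1\end{pmatrix}.$$
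By L1), $L$ is an atom. So one of $L_1,L_2$ has a polynomial inverse. Its geometric series terminates, which means that its coefficients are jointly nilpotent.

If this block is $L_1$, then the $b_s$ have a common null vector. If it is $L_2$, then the ranges of the $b_s$ do not span $\mathbb C^m$, and selfadjointness again gives a common null vector. Both contradict Lemma 5.2. ∎

*Proof of Theorem 1.3.* We apply Theorem 1.1 to $X=L(\mathbf Y)$ at the point $0$, with $\mathcal B=M_m(\mathbb C)$ and $d=n$. Conditions H1)–H3) are clear, and the solution of (2.2) is $M_L(z)\otimes1$.

*Condition B).* Put $M=M_L(0)$, $\mathcal U'=\ker\operatorname{Im}M$ and $\mathcal U=M\mathcal U'$. By (5.1), $\mathcal U=\ker\eta_L(\operatorname{Im}M)$. Since $\operatorname{Im}M\ge0$, every $b_s$ maps $\mathcal U$ into $\mathcal U'$. So does $A=M^{-1}+\sum_sb_sMb_s$. By L2) and Lemma 5.3, $\operatorname{Im}M$ is invertible. Now B) follows from L2) and continuity.

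*Ergodicity.* Put $\Psi_0(x)=AxA+\eta_L(x)$ on $M_m(\mathbb C)$. By Lemma 5.3 and compactness, $\tau(q\Psi_0(q'))$ is bounded below over all nonzero projections $q,q'$ whose ranks sum to $m$.

Let $x>0$ have eigenvalues $t_1\ge\dots\ge t_m$, and put $f(x)=\tau(x\Psi_0(x))$. The preceding bound and the invertibility of $A$ give $\gamma>0$ such that
$$f(x)\ge\gamma t_jt_{m-j}\quad(1\le j<m),\qquad f(x)\ge\gamma t_1t_m.$$
Consequently
$$(\det x)^2\le t_m^2(f(x)/\gamma)^{m-1}\le(f(x)/\gamma)^m.$$
On a sublevel set of $\frac12f(x)-\tau(\log x)$, these inequalities bound first $f(x)$, then $t_m^{-1}$, and then $t_1$. So this function attains its minimum. At a minimum $x=c^2$ we have $\Psi_0(c^2)=c^{-2}$, and the associated map $\Psi$ is unital.

Let $B$ range over $cAc$ and the $cb_sc$. For selfadjoint $x\in M_m(\mathbb C)$,
$$2\tau(x(x-\Psi(x)))=\sum_B\|[x,B]\|_2^2.$$
By Lemma 5.3, the fixed points of $\Psi$ are therefore scalars. This proves (2.5) on $M_m(\mathbb C)\otimes1$.

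Averaging the $n$ diagonal entries is an $L^1$ contraction of $\mathcal D$ that commutes with $\Psi$. On its kernel, $\Psi(x)=(cAc)x(cAc)$. Here $\|cAc\|<1$, because $(cAc)^2=1-\sum_s(cb_sc)^2$ and the $b_s$ have no common null vector. Thus (2.5) holds on $\mathcal D$ with a constant independent of $n$.

*The median.* By L1) and Sylvester's law, there is an integer $j=j(\lambda)$ such that
$$mF_{L(\mathbf T)}(0)=F_{P(\mathbf T)}(\lambda)+j\tag{5.2}$$
for every selfadjoint tuple $\mathbf T$ in a tracial von Neumann algebra. So
$$|F_{L(\mathbf S)}(0)-\tfrac12|\ge m^{-1}\operatorname{dist}\big(F_{P(\mathbf S)}(\lambda),\tfrac12\mathbb Z\big).$$
The right side vanishes at no more than one point of positive density, which we add to $\mathcal F$. Hence N2) holds.

The pencils and the extensions in L2) depend continuously on $\lambda$. By compactness, all the constants can be chosen uniformly on $I$. The theorem follows from (1.2) and (5.2). ∎

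## 6. Fermionic random matrices

Let $\psi_{ij}=\psi_{ji}^*$, $1\le i,j\le n$, generate the Clifford algebra with relations
$$\psi_{ij}\psi_{kl}+\psi_{kl}\psi_{ij}=2\delta_{il}\delta_{jk},$$
equipped with its canonical trace. Put $H=n^{-1/2}(\psi_{ij})$.

Different entries with $i\le j$ involve disjoint sets of selfadjoint Clifford generators, and every nontrivial reduced monomial has trace zero. So the entries are conditionally independent over $\mathbb C$. They are centered, with variance $1/n$ and norm at most $\sqrt{2/n}$. Thus Corollary 1.2(1) applies. Shlyakhtenko [22, Theorem 2] proved that
$$\operatorname{sp}(H)=\left\{\pm\sqrt{(4j+1)/n}:0\le j<n\right\}.\tag{6.1}$$

**Proposition 6.1.** For this matrix, with $S$ standard semicircular, the following hold.

1. For every interval $I\subset(-2,2)$ of positive length, there is $c_I>0$ with $\sup_I|F_H-F_S|\ge c_I/n$.
2. There is $c>0$ with $\sup_{\mathbb R}|F_H-F_S|\ge cn^{-1/2}$.
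3. For large $n$, we have $|\tau(G(iy))-\tau(M(iy))|\ge\frac14$ for $y=n^{-1/2}$ or for $y=\frac14n^{-1/2}$.

*Proof.* The spectrum has $2n$ points. So $I$ contains an interval on which $F_H$ is constant and whose semicircular mass is at least that of $I$ divided by $2n+1$. This gives (1).

Put $t=n^{-1/2}$. By (6.1), $F_H$ is constant on $(-t,t)$, which gives (2).

For $|s|\ge t$ we have
$$\frac{t/4}{s^2+t^2/16}\le\frac12\cdot\frac t{s^2+t^2}.$$
Hence $\operatorname{Im}\tau(G(it/4))\le\frac12\operatorname{Im}\tau(G(it))$. Since $\operatorname{Im}\tau(M(iy))\to1$ as $y\to0$, this gives (3). ∎

Thus the exponent in (1.2) is optimal, and the nonresonance condition cannot be dropped from Theorem 1.1.
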